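# Prescribing the coherent, private, locking and Holevo information of $n$ channel uses, up to scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherent, private, locking and Holevo information of $k$ uses of a quantum channel form four superadditive sequences in $k$, each bounded by the next. We ask whether anything else constrains them. For any fixed number $n$ of uses we show that, at large scale, nothing does. If four positive sequences of length $n$ are strictly ordered and strictly superadditive, then after multiplication by any sufficiently large common factor they are attained exactly by one finite-dimensional channel. This determines all homogeneous linear inequalities among the $4n$ quantities. It also gives, for every $n$, a channel whose locking information per use increases strictly up to $n$ uses. The large factor cannot be dispensed with: when the Holevo information has a small positive value, the coherent information stays below it by a gap independent of the dimension.

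---

What do a few uses of a quantum channel reveal about further uses, and what does one of its communication rates reveal about another? Many examples show that particular inferences of this kind fail. Here we ask for the whole set of values that the rates can take together.

Let a channel $\mathcal N$ be given by an isometry from Alice's system $A$ to the systems $B$ of Bob and $E$ of Eve. All systems are finite-dimensional and logarithms are binary. The coherent, private, locking and Holevo information are

$$
\begin{aligned}
\mathcal Q^{(1)}(\mathcal N)&=\max\,[H(B)-H(E)], &
\mathcal P^{(1)}(\mathcal N)&=\sup\,[I(X;B)-I(X;E)],\\
\mathcal L_u^{(1)}(\mathcal N)&=\sup\,[I(X;B)-I_{\rm acc}(X;E)], &
\mathcal C^{(1)}(\mathcal N)&=\sup\, I(X;B).
\end{aligned}
$$

The first optimization is over input states. The others are over finite input ensembles with classical label $X$, and $I_{\rm acc}$ is the largest mutual information obtainable by measuring $E$. Regularizing $\mathcal Q^{(1)}$, $\mathcal P^{(1)}$ and $\mathcal C^{(1)}$ gives the quantum, private and classical capacities [2, 3]. Regularizing $\mathcal L_u^{(1)}$ gives an upper bound on the locking capacities [4].

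We write $F_1,F_2,F_3,F_4$ for these four quantities, in this order. The *profile* of $\mathcal N$ up to $n$ uses is the array $f_\alpha(k)=F_\alpha(\mathcal N^{\otimes k})$, $1\le k\le n$. Every profile satisfies

$$0\le f_1(k)\le f_2(k)\le f_3(k)\le f_4(k),\tag{1}$$

$$f_\alpha(j)+f_\alpha(k)\le f_\alpha(j+k)\qquad (j+k\le n).\tag{2}$$

The order (1) is standard [2, 4]. Product inputs give (2), since by the chain rule the accessible information is additive on product ensembles.

Inequality (2) can be strict for the coherent [5], private [6] and Holevo [7] information, and the coherent information can vanish for arbitrarily many uses of a channel with positive capacity [8]. Recently, Wang showed that the two-use Holevo gap is unbounded [9], and Das gave a channel whose Holevo information satisfies (2) strictly for all $j$ and $k$ [10]. Large gaps in (1) are also known [11, 12].

Our starting point is the work of Elkouss and Strelchuk [1], which compares different quantities at different block lengths. For each $n$ they found a channel with $f_2(k)/k<f_1(k+1)/(k+1)$ for all $k<n$. They expected the locking information to be superadditive too, but left this unproved. Their interleaving is one pattern compatible with (1) and (2). We show that all strict patterns occur, with prescribed values.

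**Theorem 1.** *Let $n\ge1$, and let the real numbers $f_\alpha(k)$, $1\le\alpha\le4$, $1\le k\le n$, satisfy every inequality in (1) and (2) strictly. There is $t_0$ such that for every real $t\ge t_0$ some finite-dimensional channel $\mathcal N$ has*

$$F_\alpha(\mathcal N^{\otimes k})=t\,f_\alpha(k)\qquad\text{for all }1\le\alpha\le 4,\ 1\le k\le n .$$

Any solution of (1) and (2) becomes strict on adding $\varepsilon\alpha k^2$. Thus (1) and (2) describe exactly the closed cone generated by profiles, and they imply every homogeneous linear inequality that holds for all profiles. At small scale there is a further constraint, so the factor $t$ cannot be omitted.

**Theorem 2.** *For each $0<\varepsilon\le1/32$ there is $\phi(\varepsilon)<\varepsilon$ such that, in every dimension, $\mathcal C^{(1)}(\mathcal N)\le\varepsilon$ implies $\mathcal Q^{(1)}(\mathcal N)\le\phi(\varepsilon)$.*

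To prove Theorem 1 we build a team of $m$ channels for each entry $f_\alpha(m)$. One member encrypts the output of a channel that is useful for $F_\alpha$ but nearly useless for the smaller quantities. Each member discloses one share of the encryption secret. The main task is to show that incomplete teams contribute almost nothing, even when members are repeated and different teams are used together.

We use two elementary properties throughout. First, no $F_\alpha$ increases under pre- or post-processing of the channel. This follows from data processing and, for $F_1$, from convexity of $-H(R|B)$ in the state. Second, each $F_\alpha$ is continuous in the channel when the dimensions are fixed. For $F_3$ this uses the fact that measurements with $|E|^2$ outcomes suffice [13].

**Main construction: a switch of locks and keys.** A *switch channel* measures a control register, applies the component $\mathcal N_i$ named by the outcome, and gives the outcome to Bob. Inputs of different sizes are padded with discarded registers. We need the following form of a known fact [1, 14].

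**Lemma 1.** *A switch $\mathcal N$ with $v$ components satisfies*

$$\max_iF_\alpha(\mathcal N_i)\le F_\alpha(\mathcal N)\le\max_iF_\alpha(\mathcal N_i)+\log v .$$

*Proof.* Fixing the control gives the lower bound. For the upper bound, both Bob and Eve hold the outcome, and Eve may choose her measurement after reading it. Conditioning on the outcome therefore bounds the first three quantities by an average over components. The Holevo information has one more term, the mutual information between $X$ and the outcome, which is at most $\log v$. ∎

The next ingredient is a pair of channels that jointly disclose a string. We call such a pair a *link*. The lemma says that each use of the second channel discloses at most about one string's worth of information. It also says that the outputs reveal little about Alice's input or about a reference system of comparable size. The proof is in the appendices.

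**Lemma 2.** *Fix $n$, a number $0<\eta<1$ and a finite set of links $j$. Whenever the integers $g_j$ are all sufficiently large, there are channels $\mathcal B_j$ and $\mathcal A_j^s$, $s\in\{0,1\}^{g_j}$, with the following properties.*

1. *Each $\mathcal A_j^s$ is $\mathcal A_j^0$ followed by a unitary. For a suitable fixed input, a measurement on the output of $\mathcal A_j^s\otimes\mathcal B_j$ finds a uniformly random $s$ with error probability at most $\eta^2$.*

2. *Take a tensor product with $a_j$ factors of type $\mathcal A_j$ and $b_j$ factors $\mathcal B_j$, where $a_j+b_j\le n$, and call its output $W$. Let $J$ be a set of links. Let the factors of type $\mathcal A_j$ carry arbitrary strings for $j\in J$, and the string $0$ for $j\notin J$. There is a state $\varsigma^W$, independent of the strings, such that for every input with any reference system $R$ the output satisfies*

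$$D(\rho^{WR}\|\varsigma^W\otimes\rho^R)\le\sum_{j\in J}b_jg_j+\eta\Big(\sum_jg_j+\log|R|\Big).\tag{3}$$

We also need four *payload* channels. Put $r=\lceil1/\eta\rceil$ and let $g$ be a large multiple of $r$. Each payload has at most $2g$ input qubits, and its output includes a *main register* of $g$ qubits.

- $\mathcal M_1$ is the identity.

- $\mathcal M_2=\mathcal R^{\otimes g/r}$, where $\mathcal R$ is the channel of Leung, Li, Smith and Smolin [11] with two $r$-qubit inputs. It applies a random Clifford unitary to the second input, couples the inputs by a controlled phase, and outputs the first input and the name of the unitary. They prove that $\mathcal Q^{(1)}(\mathcal R^{\otimes v})\le v$ for all $v$, and that an ensemble of $2^r$ states gives $\mathcal R$ private information $r$.

- $\mathcal M_3$ is a channel of the kind used by Winter [12], with isometry $|x\rangle|y\rangle\mapsto|x\rangle|y\rangle\otimes(U_y|x\rangle)^E$. Here $x$ is the main register, and we call $y$ the *tag*. For large $g$ there is a family of at most $2^{\eta g}$ bases $\{U_y|x\rangle\}_x$ in which every state has average measurement entropy at least $(1-\eta)g$ [15]. We use such a family. For uniform $(x,y)$, the posterior entropy after any outcome of a rank-one measurement on $E$ is then within $\eta g$ of its maximum. So Eve's accessible information is at most $\eta g$, while Bob learns $(x,y)$.

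- $\mathcal M_4$ measures in the computational basis and gives the outcome to both Bob and Eve.

In each case $F_\alpha(\mathcal M_\alpha)\ge(1-\eta)g$, and this is witnessed with a reference or label of at most $2g$ qubits.

Now fix $f$ as in Theorem 1. By strictness there is $\gamma>0$ with the following property. For every $(\alpha,k)$ and every list of pairs $(\beta_i,m_i)$ with $\beta_i\le\alpha$ and $\sum_im_i\le k$, other than the one-element list $(\alpha,k)$,

$$\sum_if_{\beta_i}(m_i)\le f_\alpha(k)-\gamma .\tag{4}$$

Put $\delta=\gamma/(2n)$, and let $g_{\alpha m}$ be $t(f_\alpha(m)+\delta)$ rounded up to a multiple of $r$. We will take $\eta$ small and then $t$ large. In the main text, constants in $O(\cdot)$ depend only on $n$ and $f$. Terms independent of $t$ are absorbed in $O(\eta t)$.

For each $1\le\alpha\le4$ and $1\le m\le n$ we define a *team* with members $0,\dots,m-1$. It uses links $j=(\alpha,m,i)$, $1\le i<m$, with $g_j=g_{\alpha m}$. Lemma 2 is applied once, to the links of all teams together. Member $i\ge1$, a *key*, is the channel $\mathcal B_{(\alpha,m,i)}$. Member $0$, the *lock*, acts as follows, with $g=g_{\alpha m}$.

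1. It draws independent uniform *shares* $s_0,\dots,s_{m-1}\in\{0,1\}^{g}$ and a uniform $g$-qubit Clifford unitary $V$.
2. It applies $\mathcal M_\alpha$ to one input register, and then applies $Z^{s_0\oplus\cdots\oplus s_{m-1}}V$ to the main register. Here $Z^s$ is a product of Pauli $Z$ operators.
3. It applies $\mathcal A^{s_i}_{(\alpha,m,i)}$, for $1\le i<m$, to further input registers.
4. It gives Bob all these outputs, together with $s_0$ and the name of $V$.

Dephasing in a random announced basis is borrowed from the rocket channel [16]. It lets $g$ secret bits suppress the Holevo information of $g$ qubits.

**Upper bound.** Only complete teams contribute at leading order, and a team of type $\beta$ contributes to $F_\alpha$ only when $\beta\le\alpha$.

**Lemma 3.** *Let $\mathcal T$ be a tensor product of at most $n$ locks and keys, with repetitions allowed. Let $w_{\beta m}$ be the smallest multiplicity in $\mathcal T$ of a member of team $(\beta,m)$. Then*

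$$F_\alpha(\mathcal T)\le\Delta+O(\eta t),\qquad\text{where }\ \Delta=\sum_{\beta\le\alpha}\sum_mw_{\beta m}\,g_{\beta m}.$$

*Proof.* In each team with $\beta\le\alpha$, select a member $i$ of smallest multiplicity. In every lock of that team, keep $s_i$ random and set the other shares to zero. In locks with $\beta>\alpha$, set all shares to zero and $V=1$. Bob can recover the original channel by drawing the missing shares and unitaries and applying them himself. It therefore suffices to bound the modified channel.

Let $A'$ be the joint input of the payloads, so that $\log|A'|=O(t)$. Divide Bob's output into four parts:

- the outputs $W$ of the links;
- the announced shares $S$, namely the $s_0$ of those teams in which member $0$ was selected;
- the tags $T$;
- the main registers and the names of all Clifford unitaries, together denoted by $O$.

Let $J$ be the set of links whose keys were selected. Then $\sum_{j\in J}b_jg_j+\log|S|=\Delta$ and $\log|T|=O(\eta t)$.

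Fix the random shares and apply (3) with reference $A'R$. Then process $A'$ into $STO$, and average over the shares using joint convexity. This gives

$$D(\rho^{WSTOR}\|\varsigma^W\otimes\rho^{STOR})\le\sum_{j\in J}b_jg_j+O(\eta t)+\eta\log|R| .$$

Put $W'=WST$, and let $\varsigma'$ be $\varsigma$ tensored with the maximally mixed state on $ST$. Replacing the second argument by $\varsigma'\otimes\rho^{OR}$ adds $\log|ST|-H(ST|OR)$. This is at most $\log|S|+2\log|T|$, because $S$ is classical. Hence

$$D(\rho^{W'OR}\|\varsigma'\otimes\rho^{OR})\le\Delta+O(\eta t)+\eta\log|R| .\tag{5}$$

The left side is at least $I(R;W'|O)$. For an ensemble, we apply (5) to each signal with trivial $R$ and obtain

$$I(X;W'|O)\le I(XO;W')\le\sum_xp_xD(\rho_x^{W'O}\|\varsigma'\otimes\rho_x^O)\le\Delta+O(\eta t).\tag{6}$$

It remains to understand $O$ alone. When $W'$ is traced out, every lock with $\beta\le\alpha$ measures its main register in the random basis given by $V$. The Clifford group is a 2-design [17], so the outcome has mean collision probability at most $2\cdot2^{-g}$ on any state. Its entropy given $V$ is therefore at least $g-1$.

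*Case $\alpha\ge2$.* The locks with $\beta>\alpha$ have $\beta\in\{3,4\}$. With the tags traced out, their main registers hold a classical variable $Y$, and all of $O$ is classical. The entropy bound just given remains true after conditioning on $X$, on $Y$, on the other unitaries and on the other outcomes taken in order. The chain rule yields $I(X;O)\le I(X;Y)+n$. With (6),

$$I(X;B)\le I(X;Y)+\Delta+O(\eta t).$$

For $\alpha=4$ the variable $Y$ is trivial. For $\alpha=3$ Eve holds a copy of $Y$, so $I_{\rm acc}(X;E)\ge I(X;Y)$. For $\alpha=2$ one can read $Y$ from $ET$ by measuring each tag and undoing $U_y$, so $I(X;E)\ge I(X;Y)-2\log|T|$. The claim follows in all three cases.

*Case $\alpha=1$.* The channel to $O$ is a product of measurements and $O(\eta t)$ copies of $\mathcal R$. Conditioning on the measurement outcomes and using [11] gives $-H(R|O)\le O(\eta t)$ for every input. An input of rank at most $|A'|$ has a purifying system with $\log|R|=O(t)$. By (5), its coherent information is

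$$-H(R|O)+I(R;W'|O)\le\Delta+O(\eta t).\tag{7}$$

Now let $\rho$ be any input. Write $\rho=\sum_xp_x\rho_x$, where the $\rho_x$ are extreme points of the set of input states with marginal $\rho^{A'}$. Each $\rho_x$ has rank at most $|A'|$, since otherwise its support would carry a nonzero Hermitian operator with zero marginal on $A'$. The coherent information of $\rho$ is the average of those of the $\rho_x$, plus $I(X;B)-I(X;E)$.

Let $W_0$ be the output of the links when all strings are zero. Bob's output can be produced from $W_0A'$. Applying (3) with $J=\emptyset$ and reference $A'$, and calling the resulting state $\varsigma_0$, gives

$$I(X;B)\le\sum_xp_xD(\rho_x^{W_0A'}\|\varsigma_0\otimes\rho^{A'})=O(\eta t).$$

Together with (7), this proves the claim. ∎

**Attaining the profile.** A complete team delivers its payload.

**Lemma 4.** *The product of the $m$ members of team $(\alpha,m)$ has $F_\alpha\ge g_{\alpha m}-O(\eta t)$.*

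*Proof.* Alice feeds each link the fixed input of Lemma 2. Bob decodes the shares and undoes the encryption. He fails with a probability $\epsilon\le n\eta^2$ that does not depend on the payload input. The resulting channel is $(1-\epsilon)\mathcal M_\alpha+\epsilon\mathcal M'$ for some channel $\mathcal M'$.

If $U$ and $U'$ dilate these two channels, the mixture has the dilation $\sqrt{1-\epsilon}\,U\otimes|0\rangle+\sqrt\epsilon\,U'\otimes|1\rangle$, with the last qubit going to Eve. Its global output is within trace distance $\sqrt\epsilon$ of that of $U\otimes|0\rangle$, and this remains true after any measurement by Eve. Use the input that witnesses $F_\alpha(\mathcal M_\alpha)\ge(1-\eta)g_{\alpha m}$. The quantity to be evaluated is a combination of conditional entropies of a system of $O(t)$ qubits. By the Alicki–Fannes inequality [18], it changes by $O(\sqrt\epsilon\,t)+O(1)=O(\eta t)$. ∎

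**Proof of Theorem 1.** For $\theta\in[0,1]^{4\times n}$, follow the lock of team $(\alpha,m)$ by an erasure channel that erases its whole output with probability $\theta_{\alpha m}$. Let $\mathcal N_\theta$ be the switch of these locks and all the keys. It has $2n(n+1)$ components, and $\mathcal N_\theta^{\otimes k}$ is a switch of products of $k$ components. The functions

$$u_{\alpha k}(\theta)=F_\alpha(\mathcal N_\theta^{\otimes k})-tf_\alpha(k)$$

are continuous on the cube.

If $\theta_{\alpha k}=0$, Alice can select the whole team $(\alpha,k)$. Lemma 4 gives $u_{\alpha k}\ge\delta t-O(\eta t)$.

If $\theta_{\alpha k}=1$, the lock of this team is a constant channel. In any product of $k$ components we may delete its copies and remove the erasures from the other locks, without decreasing $F_\alpha$. The remaining product has $w_{\alpha k}=0$ and $\sum_{\beta,m}m\,w_{\beta m}\le k$. Lemmas 1 and 3 and inequality (4) give

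$$u_{\alpha k}\le(n\delta-\gamma)t+O(\eta t)=-\gamma t/2+O(\eta t).$$

Both estimates hold for all values of the other coordinates of $\theta$. Choose $\eta$ small and then $t_0$ large. For $t\ge t_0$, each $u_{\alpha k}$ is positive on the face $\theta_{\alpha k}=0$ and negative on the opposite face. The Poincaré–Miranda theorem [19] states that continuous functions with these signs have a common zero in the cube. At that zero, $\mathcal N_\theta$ has the required profile. ∎

**Superadditivity of $\mathcal L_u^{(1)}$.** Apply Theorem 1 to $f_\alpha(k)=k(4k+\alpha)$. The resulting channel satisfies, for all $k<n$,

$$\frac{\mathcal L_u^{(1)}(\mathcal N^{\otimes k})}{k}<\frac{\mathcal C^{(1)}(\mathcal N^{\otimes k})}{k}<\frac{\mathcal Q^{(1)}(\mathcal N^{\otimes (k+1)})}{k+1}<\frac{\mathcal L_u^{(1)}(\mathcal N^{\otimes (k+1)})}{k+1}.$$

This extends the interleaving of [1] to all four quantities and confirms the expectation stated there for the locking information.

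The locking information can also jump on its own. Take $f_1=f_2=0$ and $f_4(k)=k$, with $f_3(k)=0$ for $k<n$ and $f_3(n)=n$, and perturb this array to make it strict. The locking information is then an arbitrarily small fraction of the Holevo information below $n$ uses, and almost all of it at $n$ uses. The private information remains a small fraction throughout this range.

The route suggested in [1] was a conjectured bound $\mathcal L_u^{(1)}\le(1-p-p\epsilon)\log d$ for the $d$-dimensional erasure channel with erasure probability $p$. For fixed $p,\epsilon>0$ that bound fails in large dimension, essentially for the reason found in [20]. Take a 2-design $\{\psi_x\}$ of pure inputs. Bob obtains $(1-p)\log d$ bits. When Eve receives the input, a rank-one outcome $\varphi$ has likelihood ratio $\ell_x=d|\langle\varphi|\psi_x\rangle|^2$, and

$$\mathbb E\,\ell_x\log\ell_x\le\log\mathbb E\,\ell_x^2=\log\frac{2d}{d+1}<1 .$$

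Hence the erasure channel has $\mathcal L_u^{(1)}\ge(1-p)\log d-p$.

**The constraint at small scale.** We now prove Theorem 2.

*Proof.* Suppose $\mathcal C^{(1)}(\mathcal N)\le\varepsilon\le1/32$. Pinsker's inequality, applied to two equiprobable signals, shows that any two outputs differ by at most $\sqrt{8\varepsilon}\le1/2$ in trace norm.

Let $\rho=\sum_xp_x|\psi_x\rangle\langle\psi_x|$ be the spectral decomposition of an input. Its coherent information is $I(X;B)-I(X;E)$ for this ensemble. For $x\ne y$ we can write $2|\psi_x\rangle\langle\psi_y|=D_1+iD_2$, where $D_1$ and $D_2$ are differences of states. Thus $\|\mathcal N(|\psi_x\rangle\langle\psi_y|)\|_1\le1/2$. By Uhlmann's theorem this norm is the root fidelity of Eve's two states, so $\|\rho_x^E-\rho_y^E\|_1\ge1$. It follows that $\|\rho_x^E-\rho^E\|_1\ge1/2$ for all but at most one $x$.

Put $a=1-\max_xp_x$. Pinsker's inequality now gives $I(X;E)\ge a/8$. Conditioning on whether $X$ takes its most likely value gives $I(X;B)\le h(a)+a\varepsilon$, where $h$ is the binary entropy. We may therefore take

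$$\phi(\varepsilon)=\max_{0\le a\le1}\big[\min\{\varepsilon,\,h(a)+a\varepsilon\}-a/8\big].$$

The function in brackets is continuous and everywhere smaller than $\varepsilon$, so $\phi(\varepsilon)<\varepsilon$. ∎

**Discussion.** Over any fixed number of uses, and at large scale, order and superadditivity are the only relations among the coherent, private, locking and Holevo information. Knowing three of the four sequences restricts the fourth only through (1) and (2). The separations between the quantities and their superadditivity effects can thus be combined freely in a single channel.

The channel depends on $n$, its existence is proved probabilistically, and we have not estimated its dimensions. We do not control its behaviour beyond $n$ uses, so the theorem gives only lower bounds on its capacities. Two questions remain. Which infinite profiles belong to a single channel? And which constraints besides Theorem 2 appear at small scale?

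## Appendix A: Proof of Lemma 2

We use conjugate random channels with a maximally entangled input, following Hayden and Winter [21] and Hastings [7]. Collins and Youn [22] bounded the output entropy of products of such channels through Haagerup's inequality in an infinite-dimensional model. Wang [9] realized this bound with independent finite matrices. We need the same matrices and their conjugates to occur in several factors. The outputs are then no longer close to maximally mixed, and we compare them with a different fixed state.

Let $\Phi_d$ denote the maximally entangled state of two $d$-dimensional systems. Suppose we have channels $\Theta_l^+,\Theta_l^-$ with $K$-dimensional outputs, indexed by *labels* $l\in\Lambda$. In a tensor product of these channels, call each factor a *leg*. A *pair* $e$ consists of a $+$ leg and a $-$ leg with the same label, and $\Phi_e$ is the projector $\Phi_K$ on their outputs. On the outputs with label $l$, define

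$$M_l=\sum_{e\text{ with label }l}\Phi_e,\qquad\sigma_l=\frac{1+KM_l}{\operatorname{tr}(1+KM_l)} .$$

**Lemma 5.** *For each $n$ there is a constant $c$ with the following property. Let $K\ge2n$, $q=1/(25K)$ and $\epsilon>0$, and let $\Lambda$ be finite. There are $N$ and channels $\Theta_l^\pm$ from dimension $N$ to dimension $K$ such that:*

*(a) $(\Theta_l^+\otimes\Theta_l^-)(\Phi_N)$ is within $\epsilon$ in trace norm of $\omega=q\Phi_K+(1-q)1/K^2$.*

*Moreover, every output $\rho$ of every product with at most $n$ legs per label satisfies:*

*(b) $D(\rho\|\bigotimes_l\sigma_l)\le c|\Lambda|/K$;*

*(c) $\operatorname{tr}\rho M_l\le qb_l+cK^{-3/2}$, where $b_l$ is the number of $-$ legs with label $l$.*

We prove this in Appendix B. To deduce Lemma 2, put $\lambda=\eta/(2n)$ and follow every leg by an independent erasure channel with survival probability $\lambda$. We choose $K$ large, then require the $g_j$ to be large, and choose $N$ last.

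*Decoding.* Apply a uniformly random Weyl unitary to the first half of $\omega$, and then apply the two erasure channels. The Holevo information of this ensemble is

$$\lambda^2\big(2\log K-H(\omega)\big)\ge\lambda^2\big(2q\log K-h(q)\big)>\chi_0:=\lambda^2q\log(K/100).$$

Give link $j$ its own set of $L_j=\lceil g_j/\chi_0\rceil$ labels. By the classical coding theorem [3], for large $g_j$ there are $2^{g_j}$ words of $L_j$ Weyl unitaries that can be decoded with average error at most $\eta^2/2$. Multiplying by a fixed word, we may assume that the word for $s=0$ is the identity.

Let $\mathcal B_j$ be the product of the erased channels $\Theta_l^-$ of this link. Let $\mathcal A_j^s$ be the product of the erased channels $\Theta_l^+$, followed by the word for $s$, which acts trivially on erasure flags. With input $\Phi_N$ for each label, part 1 follows from (a) for small enough $\epsilon$.

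*The comparison state.* Let $\Sigma$ be the random set of surviving legs. Define $M_{l,\Sigma}$ and $\sigma_{l,\Sigma}$ as above, using only those legs. Let $\varsigma_\Sigma$ be $\bigotimes_l\sigma_{l,\Sigma}$ with the factors belonging to links in $J$ replaced by maximally mixed states. Let $\varsigma$ be the average of the $\varsigma_\Sigma$, with erasure flags on the other legs.

The Weyl words of links in $J$ leave $\varsigma$ invariant, so we may take all strings to be zero. Write $\rho$ for the state before erasure and $B_\Sigma$ for the surviving outputs. The left side of (3) equals

$$\mathbb E_\Sigma\,D(\rho^{B_\Sigma}\|\varsigma_\Sigma)+\mathbb E_\Sigma\,I(B_\Sigma;R).\tag{A1}$$

*The first term.* Projectors of disjoint pairs commute. Distinct overlapping pairs have $\|\Phi_e\Phi_{e'}\|=1/K$, and hence $\Phi_e\Phi_{e'}+\Phi_{e'}\Phi_e\ge-(\Phi_e+\Phi_{e'})/K$. Each pair overlaps at most $n$ others, so $M_{l,\Sigma}^2\ge(1-n/K)M_{l,\Sigma}$. The nonzero eigenvalues of $M_{l,\Sigma}$ are therefore at least $1-n/K$. Concavity of the logarithm gives

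$$\log(1+KM_{l,\Sigma})\le\frac{\log(1+K)}{1-n/K}\,M_{l,\Sigma}.$$

Replacing $\sigma_{l,\Sigma}$ by the maximally mixed state increases the relative entropy by at most $\operatorname{tr}\rho\log(1+KM_{l,\Sigma})$. Also $\mathbb E_\Sigma M_{l,\Sigma}=\lambda^2M_l$. By (b) for the surviving legs and (c) for all legs, the first term of (A1) is at most

$$\frac{c|\Lambda|}K+\sum_{j\in J}L_j\lambda^2\,\frac{\log(1+K)}{1-n/K}\,\big(qb_j+cK^{-3/2}\big).\tag{A2}$$

*The second term.* Order the labels, let $B_l$ be all outputs with label $l$, and put

$$d_l=-H(B_l|B_{<l}R)-\operatorname{tr}\rho\log\sigma_l\ \ge\ D(\rho^{B_l}\|\sigma_l)\ \ge\ 0 .$$

For any set $\Lambda'$ of labels, the chain rule and strong subadditivity give

$$I(B_{\Lambda'};R)\le D\Big(\rho^{B_{\Lambda'}R}\,\Big\|\bigotimes_{l\in\Lambda'}\sigma_l\otimes\rho^R\Big)\le\sum_{l\in\Lambda'}d_l .$$

For $\Lambda'=\Lambda$ the second inequality is an equality, so (b) implies $\sum_ld_l\le c|\Lambda|/K+2\log|R|$. Each label has a surviving leg with probability at most $n\lambda=\eta/2$. The second term of (A1) is thus at most $c|\Lambda|/K+\eta\log|R|$.

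Finally, $L_j\le(g_j+1)/\chi_0$, and so

$$\frac{|\Lambda|}K\le\frac{25}{\lambda^2\log(K/100)}\sum_j(g_j+1).$$

Inserting these bounds in (A2) shows that (A1) is at most

$$\sum_{j\in J}b_j(g_j+1)+\kappa_K\sum_j(g_j+1)+\eta\log|R|,$$

where $\kappa_K\to0$ as $K\to\infty$ with $n$ and $\lambda$ fixed. Choose $K$ with $\kappa_K\le\eta/2$. Then (3) holds whenever the $g_j$ are large enough. ∎

## Appendix B: Proof of Lemma 5

Here $n$, $K$ and a nonempty $\Lambda$ are fixed while $N\to\infty$. Constants in $O(\cdot)$ depend only on $n$. "Typically" means with probability tending to one, and $\tau$ denotes the normalized trace. There are finitely many products to consider, so it suffices to show that the claims typically hold for one product, which we call $\Psi$.

*The channels.* Let $G_{l,a}$, for $l\in\Lambda$ and $1\le a\le K$, be independent $N\times N$ matrices whose entries are independent standard complex Gaussians divided by $\sqrt N$. Put $G^+=G$, $G^-=\overline G$ and $\Gamma=\max\|G_{l,a}\|$. We use two standard facts: $\mathbb E\|G_{l,a}\|\to2$, and the norm has Gaussian concentration at scale $N^{-1/2}$. They imply that typically $\Gamma^2\le5$, and that $\mathbb E\,\Gamma^p\le(5/2)^p$ for large $N$ when $p$ is of order $\log N$.

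Suppressing the label, define $\Theta^\pm$ through its adjoint,

$$(\Theta^\pm)^*(x)=\tau(x)1+\frac1{5K}\sum_{a,b}\big(x-\tau(x)1\big)_{ab}\,(G_a^\pm)^*G_b^\pm .\tag{B1}$$

This map is unital. It is the sum of $x\mapsto\frac1{5K}\sum x_{ab}(G_a^\pm)^*G_b^\pm$ and $x\mapsto\tau(x)\big(1-\frac1{5K}\sum_a(G_a^\pm)^*G_a^\pm\big)$. Hence it is completely positive when $\Gamma^2\le5$.

*Proof of (a).* In probability,

$$\tau(G_a^*G_b)\to\delta_{ab},\qquad\tau(G_a^*G_bG_{b'}^*G_{a'})\to\delta_{ab}\delta_{a'b'}+\delta_{aa'}\delta_{bb'} .$$

Recall that $\operatorname{tr}\Phi_N(X\otimes Y)=\tau(XY^T)$. For traceless $x$ and $y$, the output expectations of $x\otimes1$ and $1\otimes y$ therefore tend to zero. The expectation of $x\otimes y$ tends to $(5K)^{-2}\sum x_{ab}y_{ab}=q\operatorname{tr}\Phi_K(x\otimes y)$. These limits are the expectations in $\omega$.

*A norm estimate.* Let $S$ be a set of legs, and let $y$ be a fixed matrix on their outputs whose partial trace over each single leg vanishes. Writing $G^u_a$ for the matrices of leg $u$, put

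$$G(y)=\sum_{\mathbf a,\mathbf b}y_{\mathbf a\mathbf b}\bigotimes_{u\in S}(G^u_{a_u})^*G^u_{b_u}.$$

A *matching* $\mu$ is a set of disjoint pairs in $S$, and $\Phi_\mu=\prod_{e\in\mu}\Phi_e$. We claim that typically

$$\|G(y)\|\le9^{|S|}\sum_{\mu,\nu}K^{(|\mu|+|\nu|)/2}\,\|\Phi_\mu y\Phi_\nu\|_2+o(1),\tag{B2}$$

where $\mu,\nu$ range over matchings and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

Each leg has a left slot, holding $(G^u_{a_u})^*$, and a right slot, holding $G^u_{b_u}$. A product of Gaussians is a sum over partial pairings, in which paired factors are replaced by their covariance and the rest by their Wick product [23, Ch. 3]. Only slots with the same label can be contracted, and there are three possibilities.

- Two left slots of opposite signs. These contractions form a matching $\mu$. Since $\mathbb E\,G\otimes\overline G=\Phi_N$, each gives the projector $\Omega_e=\Phi_N$ on the two inputs. Write $\Omega_\mu$ for their product.
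- Two right slots of opposite signs. These give a matching $\nu$ and the projector $\Omega_\nu$.
- The left slot of a leg $u$ and the right slot of a leg $v$ of the same sign. Draw an arrow $u\to v$.

The arrows form paths and cycles. Summing over matrix indices shows that $i$ arrows contribute a matrix $\Pi$ equal to $N^{-i+\#\mathrm{cycles}}$ times a permutation of the legs. A cycle of length one takes a partial trace of $y$, so the term vanishes. Otherwise there are at most $i/2$ cycles, and $\|\Pi\|\le N^{-i/2}$.

Each term $X$ of the expansion is therefore the Wick-ordered version of

$$\sum_{\mathbf a',\mathbf b'}y'_{\mathbf a'\mathbf b'}\Big(\bigotimes(G^u_{a_u})^*\Big)\,\Xi\,\Big(\bigotimes G^u_{b_u}\Big),\qquad\Xi=\Omega_\mu\Pi\,\Omega_\nu .$$

The products run over the uncontracted slots, whose number we call $r\le2|S|$. The tensor $y'$ is obtained from $y$ by identifying and summing the contracted indices. The matrix $\Xi$ has nonnegative entries.

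We bound $X$ by a moment comparison in the manner of Haagerup and Thorbjørnsen [24]. Let $X_0=(\bigotimes(G_1^u)^*)\,\Xi\,(\bigotimes G_1^u)$, with the same slots and without Wick ordering. Then $\|X_0\|\le\|\Xi\|\Gamma^r$. Wick's formula gives $\mathbb E\operatorname{tr}(X_0^*X_0)^p=\sum_\pi m_\pi$, summed over pairings $\pi$ of the $2pr$ slots. Every $m_\pi$ is nonnegative, because the entries of $\Xi$ are.

The corresponding formula for Wick products gives $\mathbb E\operatorname{tr}(X^*X)^p=\sum'_\pi m_\pi y'_\pi$. This sum omits the pairings that join two slots of the same factor, and $y'_\pi$ is the contraction along $\pi$ of $2p$ copies of $y'$ or its conjugate. No copy is contracted with itself. Merging the copies one at a time and applying Cauchy–Schwarz at each step gives $|y'_\pi|\le\|y'\|_2^{2p}$. Thus

$$\mathbb E\|X\|^{2p}\le N^{|S|}\big(\|y'\|_2\|\Xi\|\big)^{2p}\,\mathbb E\,\Gamma^{2pr}.$$

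Take the integer $p$ to be about a large constant times $\log N$. By Markov's inequality, typically $\|X\|\le3^r\|y'\|_2\|\Xi\|$. For $r=0$ this bound holds trivially. Terms with an arrow are therefore $o(1)$. Terms without arrows have $\|\Xi\|\le1$ and $\|y'\|_2=K^{(|\mu|+|\nu|)/2}\|\Phi_\mu y\Phi_\nu\|_2$. This proves (B2).

*Proof of (b).* Let $\tau_u$ be the map $x\mapsto\tau(x)1$ on leg $u$. Put $P_S=\prod_{u\in S}(\mathrm{id}-\tau_u)\prod_{u\notin S}\tau_u$, and write $P_Sx=y_S\otimes1$. By (B1), $\Psi^*(x)=\sum_S(5K)^{-|S|}G(y_S)\otimes1$. With the norm $\|x\|_\tau^2=\tau(x^*x)$, inequality (B2) shows that for each fixed $x$, typically

$$\|\Psi^*(x)\|\le\sum_{S,\mu,\nu}\|\mathcal J_{S\mu\nu}x\|_\tau+o(1),\qquad\mathcal J_{S\mu\nu}x=2^{|S|}K^{(|\mu|+|\nu|-|S|)/2}\,\Phi_\mu(P_Sx)\Phi_\nu .\tag{B3}$$

Each $\mathcal J_{S\mu\nu}$ is a tensor product, over labels, of maps of the same form.

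Consider first a single label, with state $\sigma$. Put $\|x\|_\sigma^2=\operatorname{tr}(\sigma x^*x)$ and $z=\tau(1+KM_l)\le1+n^2/K$. Then

$$z\|x\|_\sigma^2=\|x\|_\tau^2+K\sum_e\|x\Phi_e\|_\tau^2 .\tag{B4}$$

The map $\mathcal J_{S\mu\nu}$ fixes the identity if $S=\emptyset$, and annihilates it otherwise. We claim that

$$\operatorname{tr}\sigma x=0\quad\Longrightarrow\quad\|\mathcal J_{S\mu\nu}x\|_\tau=O(K^{-1/2})\,\|x\|_\sigma .\tag{B5}$$

There are three cases, and in each the last step is (B4).

- If $|\mu|+|\nu|<|S|$, the norm is at most $2^nK^{-1/2}\|x\|_\tau$.
- If $S=\emptyset$, the norm is $|\tau(x)|$. Since $\operatorname{tr}\sigma x=0$ and $\|\Phi_e\|_\tau=1/K$, we have $|\tau(x)|=K\,|\sum_e\tau(x\Phi_e)|\le\sum_e\|x\Phi_e\|_\tau$.
- Otherwise $\mu$ and $\nu$ are perfect matchings of a nonempty $S$. Choose $e=\{u,v\}\in\nu$. The factors of $P_S$ on the other legs are contractions that commute with right multiplication by $\Phi_e$. Any $x'$ that acts trivially on $u$ or on $v$ has $\|x'\Phi_e\|_\tau=\|x'\|_\tau/K$. Expanding $(\mathrm{id}-\tau_u)(\mathrm{id}-\tau_v)$ therefore bounds the norm by $2^n(\|x\Phi_e\|_\tau+3\|x\|_\tau/K)$.

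Now let $\sigma=\bigotimes_l\sigma_l$. For each label, split the matrices into multiples of the identity and matrices with $\operatorname{tr}\sigma_lx=0$. This gives a decomposition $x=\sum_{I\subseteq\Lambda}x_I$, orthogonal for $\|\cdot\|_\sigma$, in which $x_I$ is of the second kind exactly on the labels in $I$.

A map $\mathcal J_{S\mu\nu}$ annihilates $x_I$ unless all legs of $S$ have labels in $I$. There are $O(1)$ choices of $(S,\mu,\nu)$ per label, and norms of maps between Hilbert spaces multiply under tensor products. By (B5) and Cauchy–Schwarz there is $c_1=c_1(n)>0$ with

$$\sum_{S,\mu,\nu}\|\mathcal J_{S\mu\nu}x\|_\tau\le\sum_I(c_1/K)^{|I|/2}\|x_I\|_\sigma\le(1+c_1/K)^{|\Lambda|/2}\|x\|_\sigma .$$

The space of matrices $x$ does not depend on $N$. Applying (B3) on a fine finite net of its unit sphere shows that typically

$$\|\Psi^*(x)\|\le(1+2c_1/K)^{|\Lambda|/2}\|x\|_\sigma\qquad\text{for all }x .$$

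For an output $\rho$, take $x=\rho\sigma^{-1}$. Then $\operatorname{tr}\rho x=\|x\|_\sigma^2=\operatorname{tr}\rho^2\sigma^{-1}$, and $\operatorname{tr}\rho x\le\|\Psi^*(x)\|$. The relative entropy is at most the Petz–Rényi divergence of order two, so

$$D(\rho\|\sigma)\le\log\operatorname{tr}\rho^2\sigma^{-1}\le|\Lambda|\log(1+2c_1/K).$$

This proves (b).

*Proof of (c).* For a pair $e$, the matrix $y=\Phi_e-K^{-2}1$ has vanishing partial traces, and $\Psi^*(\Phi_e)=K^{-2}1+(5K)^{-2}G(y)$. In the expansion of $G(y)$, the term with $\mu=\nu=\{e\}$ is $K(1-K^{-2})\Omega_e$. By the bound on $X$ above, all other terms typically have norm $O(K^{1/2})$. Hence $\Psi^*(\Phi_e)\le q\Omega_e+O(K^{-3/2})1$.

A given $-$ leg belongs to at most $n$ pairs, and any two of them have $\|\Omega_e\Omega_{e'}\|=1/N$. The sum of their projectors thus has norm at most $1+n/N$. Summing over the $b_l$ legs of sign $-$ and taking $N$ large proves (c). ∎
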